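# Optimal Reward under an Exactly Gaussian Design in Multi-Task Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ contextual linear bandits of dimension $d$ that share a rank-$r$ representation and are played for $N$ rounds with $K$ Gaussian arms. Lin, Moothedath and Vaswani (2024) assume that the *chosen* features are i.i.d. standard Gaussian, and note that this is restrictive once random exploration ends. We ask whether a policy that learns can satisfy the assumption exactly, and how much it can earn. For random instances drawn as in their experiments, with $r\ll\min\{d,T\}$, the optimal reward is
$$(1+o(1))\big(T\sqrt{rN}+\sqrt{drNT}\big)$$
for every $K\ge2$. At bounded noise this holds as soon as $NT\gg r(d+T)$, and for fixed $K$ the order of that threshold is optimal. Requiring the whole log of offered arms and choices to look uniformly randomized costs exactly a factor $\sqrt{1-1/K}$. When the representation is known and rewards are noiseless, we find the exact optimum at every horizon as $K\to\infty$. In that setting the best two-arm policy with a Gaussian design keeps between 83% and 88% of the unconstrained reward during a long learning phase.

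## 1 Introduction

In a contextual bandit, a learner repeatedly sees a set of feature vectors, picks one and receives a reward. Its choices depend on earlier rewards, so its data are adaptive. This is the main obstacle to reusing the theory of regression.

Multi-task representation learning pools many such bandits whose parameters lie in a common subspace (Yang et al., 2021; Cella et al., 2023). Lin et al. (2024) give a fast estimator for this problem. Their Assumption 2.1 takes the chosen features to be i.i.d. standard Gaussian, and they list its relaxation as future work.

We keep the assumption and treat it as a constraint on the policy. If it is imposed conditionally on the parameter matrix, the expected reward is zero. Someone who checks it on logged features, however, does not know that matrix. The constraint that can be checked concerns the law of the features when the instance is random.

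Under this constraint a learner can still earn a substantial reward, although no test on its features can distinguish it from random exploration. We determine how much.

## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $s_i(\cdot)$ for singular values in decreasing order. The matrix $G\in\mathbb R^{d\times T}$ has i.i.d. $\mathcal N(0,1)$ entries. We let $m_K$ be the expected maximum of $K$ independent standard Gaussians, $c_k$ the mean norm of an $\mathcal N(0,I_k)$ vector, and $\kappa=\sqrt{1-1/K}$. The letter $C$ denotes absolute constants.

### 2.1 Problem Formulation

The matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$ is drawn from a known prior with $\mathbb E\|\Theta^\star\|_F^2<\infty$. In round $n$, each task $t$ is offered $K\ge2$ fresh independent $\mathcal N(0,I_d)$ features. The learner picks one, $\phi_{n,t}$, and observes
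$$y_{n,t}=\langle\phi_{n,t},\theta_t^\star\rangle+\eta_{n,t}.$$
The noise is i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$ known. A policy may use the past of all tasks, the current offers and private coins. Its reward is $\mathbb E\sum_{n,t}y_{n,t}$.

**Definition 2.1.** A policy is *Gaussian* if its $NT$ chosen features are i.i.d. $\mathcal N(0,I_d)$. It is *uniform* if its chosen indices are i.i.d. uniform and independent of all offered features. In both conditions $\Theta^\star$ is averaged out.

Every uniform policy is Gaussian. We write $V_U\le V_G\le V_{\rm all}$ for the supremum of the reward over uniform, Gaussian and all policies.

### 2.2 Preliminaries

Our main prior is the one in the synthetic experiments of Lin et al. (2024), scaled so that $\mathbb E\|\theta_t^\star\|^2=1$.

**Assumption 2.2 (Random common feature extractor).** $\Theta^\star=B^\star W^\star$, where $B^\star\in\mathbb R^{d\times r}$ is a uniformly random orthonormal frame, $W^\star\in\mathbb R^{r\times T}$ has i.i.d. $\mathcal N(0,1/r)$ entries independent of $B^\star$, and $1\le r\le\min\{d,T\}$.

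For a random $d\times T$ matrix $\Delta$, define
$$F(\Delta)=\sup\mathbb E\langle G,\Delta\rangle,$$
where the supremum is over all couplings of $G$ and $\Delta$. We also set
$$N_*=r(\sqrt d+\sqrt T)^2/T.$$
Up to a constant, $N_*$ is the number of parameters per task.

### 2.3 Contributions

We determine the leading constants of $V_G$ and $V_U$ for every prior (Theorem 5.1). For the low-rank prior, these constants are reached after order $(1+\sigma^2)N_*$ rounds, with no logarithmic factor (Theorem 5.2). At longer horizons an explicit policy attains $V_G$ asymptotically, with $O(d)$ arithmetic per pull after its initialization (Theorem 5.3). We also treat short horizons when the representation is known (Theorem 5.4). All our policies meet their constraint exactly, at finite sizes.

## 3 Related Work

**Multi-task bandit learning.** Yang et al. (2021) and Cella et al. (2023) prove regret bounds of order $T\sqrt{rN}+\sqrt{drNT}$, up to logarithms. Here the same expression, with constant one, is the optimal *reward*. We know of no earlier study of bandit reward under Definition 2.1.

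**Adaptive Gaussian designs.** Manikantan and Bhattacharjee (2026) show that selection from a small pool preserves the limiting spectral law of the design, although it can create outliers. We preserve the entire finite-sample law. Singhvi et al. (2026) study unconstrained Bayes regret in high dimension.

**Insider trading.** The closest idea comes from Kyle (1985) and Back (1992), where an informed trader profits while the order flow remains Brownian. Back et al. (2020) connect this model to optimal transport, and De Meyer (2010) obtains $\sqrt N$ limits for related repeated games. Our general upper bound and the form of the limit follow that literature. A bandit learner faces three further difficulties: it must learn its private information, it can only select among random offers, and its horizon may be far shorter than $d$.

**Sampling and coding.** Our recoil step is a spherical form of posterior matching (Shayevitz and Feder, 2011). Selection that preserves a distribution on average over a secret also appears in watermarking (Dathathri et al., 2024). Dwivedi et al. (2019) realize bounded density tilts with two samples, as in Lemma B.2. The potentials in Lemma B.1 are those of entropic optimal transport (Léonard, 2014).

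## 4 The Proposed Algorithms

Our general policy explores and then tilts its choices toward a posterior sample. Each tilted proposal passes through a correction that makes the played index exactly uniform.

**Algorithm 1: Steer**

*Parameters:* $n_0<N$, $\delta\in(0,1]$, and a map $\mathsf q$ into a finite set $\mathcal X$ of matrices whose columns have norm at most $L$.

1. Play uniformly for $n_0$ rounds. Draw $\widetilde\Theta$ from the posterior of $\Theta^\star$ and set $\Xi=\mathsf q(\widetilde\Theta)$.
2. Process the remaining pulls one at a time. Compute the weights $\tilde h_1,\dots,\tilde h_K$ in (3), and propose arm $b$ with probability $\tilde h_b/K$.
3. Let $q_a$ be the conditional mean of $\tilde h_a$ given the offers so far and the earlier proposals, with $\Xi$ averaged out.
4. Play $b$ with probability $\min\{1,1/q_b\}$. Otherwise play arm $a$ with probability proportional to $(1-q_a)_+$.

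The other policies keep a private Gaussian vector $Z$. Choosing an arm close to $Z$ reveals something about $Z$. We then rotate $Z$ away from the chosen arm by exactly the amount that restores independence. Let $H_k$ be the distribution function of the angle between a fixed vector and a uniform direction in $\mathbb R^k$.

**Recoil step** (for $Z\in\mathbb R^k$, $k\ge3$)

1. Select an arm $x$ by a rule that uses only coins and the angles between the arms and $Z$. Let $\alpha$ be the selected angle and $\widetilde H$ its distribution function.
2. Rotate $Z$ in the plane of $x$ and $Z$, on the same side of $x$, until its angle with $x$ is $\alpha'=H_k^{-1}(\widetilde H(\alpha))$.

**Algorithm 2: Spectral Recoil**

*Parameters:* $\varepsilon\in(0,1/4)$, $n_0=\lceil\varepsilon N\rceil$, $N'=N-n_0$, $M=\lceil(1+\varepsilon)N'\rceil$ and $\tau^2=4(1+\sigma^2)/n_0$.

1. Play uniformly for $n_0$ rounds, obtaining designs $\Phi_t\in\mathbb R^{n_0\times d}$. Unless $\Phi_t^\top\Phi_t\succeq(n_0/4)I$ for all $t$, play uniformly to the end.
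2. Fit each task by least squares. Add independent Gaussian noise to raise each error covariance to $\tau^2I$. Call the resulting matrix $\widehat\Theta$.
3. Form $Z$ by replacing the singular values of $\widehat\Theta$ with those of an independent copy of $G$.
4. In the $i$th remaining round, task $t$ applies the recoil step to column $t$ of $Z$, using two arms. It picks the first with probability $\frac12+\frac{\delta_i}2(\psi_1-\psi_2)$. Here $\psi_a$ is $\sqrt d\cos\alpha_a$ clipped to $[-1/\varepsilon,1/\varepsilon]$, $\alpha_a$ is the angle of arm $a$, and
$$\delta_i=\min\Big\{\varepsilon/2,\ \sqrt{(d-2)/(M-i+1)}\Big\}.$$

**Algorithm 3: Online Recoil** (for known $B^\star$ and $\sigma=0$)

Treat each task separately, with features projected to $\mathbb R^r$ by $B^{\star\top}$. Let $u_1,u_2,\dots$ be the Gram–Schmidt basis of its chosen features. Put $\xi_j=\sqrt r\langle u_j,w_t^\star\rangle$, which the first $j$ rewards determine. Start with an empty vector $Z$. In round $k+1\le r$:

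1. Represent each arm by its coordinates along $u_1,\dots,u_k$.
2. If $k\ge3$, select the smallest angle with $Z\in\mathbb R^k$ and recoil. Otherwise play uniformly.
3. Observe the reward and append $\xi_{k+1}$ to $Z$.

## 5 Analysis of the Algorithms

**Theorem 5.1.** For every prior and horizon,
$$V_G\le\sqrt N\,F(\Theta^\star),\qquad V_U\le\kappa\sqrt N\,F(\Theta^\star).$$
For any fixed prior, $d$, $T$, $\sigma$ and $K\ge2$, both bounds are attained up to $o(\sqrt N)$ as $N\to\infty$.

Thus two arms are asymptotically as good as any number if only the chosen features are inspected. The proof is in Appendix B.1. The next result is uniform in the dimensions.

**Theorem 5.2.** Let Assumption 2.2 hold. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that $N\ge C_\varepsilon(1+\sigma^2)N_*$ implies
$$V_G\ge(1-\varepsilon)\sqrt N\,F(\Theta^\star),\qquad V_U\ge(1-\varepsilon)\kappa\sqrt N\,F(\Theta^\star).$$
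Moreover $\frac16\le F(\Theta^\star)/(T\sqrt{N_*})\le\sqrt2$. If $r=o(\min\{d,T\})$ and $N/((1+\sigma^2)N_*)\to\infty$, then
$$V_G\sim T\sqrt{rN}+\sqrt{drNT},\qquad V_U\sim\sqrt{1-1/K}\;V_G.$$

The proof is in Appendix B.2.

**Sample complexity.** Every policy earns at most $m_KNT$. For fixed $K$ and $\varepsilon$, the conclusion therefore requires $N$ to be at least a constant times $N_*$. At bounded noise the condition is optimal in order. It allows $N\ll d$, where no task could be learned alone. When $N$ is a sufficiently large constant multiple of $N_*$, a Gaussian policy earns a constant fraction of the reward of an unconstrained oracle that knows $\Theta^\star$.

**Approximate designs.** Suppose the chosen features have relative entropy $D$ from the i.i.d. law. Let $S$ have columns $\sum_n\phi_{n,t}$. By data processing and Proposition A.1(b), $S/\sqrt N$ can be coupled to $G$ with mean squared distance at most $2D$. Under Assumption 2.2, the reward is then at most
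$$\sqrt N\big(F(\Theta^\star)+\sqrt{2DT}\big).$$
Allowing $D=o(r(d+T))$ thus gains nothing to first order. Regret $o(NT)$ at $N\gg N_*$ requires $D$ of order at least $NT$.

**Theorem 5.3.** Let Assumption 2.2 hold and $d\ge3$. Algorithm 2 is Gaussian. If $r=o(\min\{d,T\})$ and $N/((1+\sigma^2)d+\log T)\to\infty$, then for fixed $\varepsilon$ it earns at least
$$(1-\eta(\varepsilon)-o(1))\big(T\sqrt{rN}+\sqrt{drNT}\big),$$
where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

The proof is in Appendix C.1.

**Time complexity.** Algorithm 2 uses $T$ least-squares fits and two singular value decompositions. Each later pull takes $O(d)$ arithmetic operations and one evaluation of a scalar quantile map. We do not claim that Algorithm 1 is efficient.

**Theorem 5.4.** Suppose $B^\star$ is fixed and known, $W^\star$ has i.i.d. $\mathcal N(0,1/r)$ entries, and $\sigma=0$.

(a) For all $N$, $T$ and $r\le d$,
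$$\sup_KV_G=\frac T{\sqrt r}\sum_{j=1}^{\min\{r,N\}}\sqrt{N-j}.$$

(b) Fix $K$ and let $N\to\infty$ with $N\le r$. Then $V_{\rm all}\sim\frac23m_KTN^{3/2}/\sqrt r$, and
$$\frac1{\log K+1/K}-o(1)\le\frac{V_G}{V_{\rm all}}\le\left(\frac98\int_0^1\frac{x\,dx}{x+m_K^2(1-x)}\right)^{1/2}+o(1).$$
Algorithm 3 achieves the lower bound.

For $K=2$ the two constants are $0.838\ldots$ and $0.876\ldots$. By part (a), unlimited arms only replace $m_K$ by $1$ in the formula for $V_{\rm all}$. Since $m_4>1$, an unconstrained learner with four arms asymptotically beats every Gaussian policy, whatever its number of arms. The proof is in Appendix C.2.

## 6 Conclusion and Future Work

An exactly Gaussian design is compatible with learning and exploitation. For fixed $K$ and bounded noise, it costs a constant factor at the horizon needed to learn the representation. After that, the optimal reward grows as $\sqrt N$ with the constant we found. Three questions remain open: the exact constant in Theorem 5.4(b), the value for $N\ll N_*$ when $B^\star$ is unknown, and an efficient optimal policy for $N_*\ll N\lesssim d$.

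## A Preliminaries

**Proposition A.1 (Known facts).**

(a) (Boucheron et al., 2013.) Under the standard Gaussian measure, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. If $f$ is $\ell$-Lipschitz, then $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\ell^2/2}$ for all real $s$. Hence a change of measure with relative entropy $D$ shifts $\mathbb Ef$ by at most $\ell\sqrt{2D}$.

(b) (Talagrand, 1996; Bobkov and Ledoux, 2000.) Let $\nu$ have density $e^{-U}$ on an open convex set, with $\nabla^2U\succeq\rho I$ and $\rho>0$. Then $W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)/\rho$ for every $\nu'$. On the line, the monotone coupling attains the Wasserstein distance $W_2$.

(c) (Davidson and Szarek, 2001.) A $k\times l$ standard Gaussian matrix with $k\ge l$ satisfies $\mathbb Es_1\le\sqrt k+\sqrt l$ and $\mathbb P(s_l\le\sqrt k-\sqrt l-u)\le e^{-u^2/2}$ for $u\ge0$.

(d) (Marchenko and Pastur, 1967.) Let $d,T\to\infty$ with $d/T$ converging in $(0,\infty)$, and fix $\varepsilon>0$. With probability tending to one, a fraction bounded away from zero of the singular values of $G$ exceed $(1-\varepsilon)(\sqrt d+\sqrt T)$.

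**Lemma A.2.** (a) In every coupling, $|\mathbb E\langle G,\Delta\rangle|\le F(\Delta)\le(dT\,\mathbb E\|\Delta\|_F^2)^{1/2}$. If $\Delta$ has rank at most $2r$, then
$$F(\Delta)\le2\big(TN_*\,\mathbb E\|\Delta\|_F^2\big)^{1/2}.$$

(b) Under Assumption 2.2, put $F_0=\sum_{i\le r}\mathbb Es_i(G)\,\mathbb Es_i(\Theta^\star)$. Then
$$T\sqrt{N_*}/6\le F_0\le F(\Theta^\star)\le\sqrt2\,T\sqrt{N_*}.$$
If $r=o(\min\{d,T\})$, both $F_0$ and $F(\Theta^\star)$ are $(1+o(1))T\sqrt{N_*}$.

*Proof.* Proposition A.1(a,c) gives $\mathbb E\|G\|^2\le(\sqrt d+\sqrt T)^2+1$. Part (a) and the upper bounds in (b) follow from the symmetry of $G$, Cauchy–Schwarz, and $\langle G,\Delta\rangle\le\sqrt{\operatorname{rank}\Delta}\,\|G\|\|\Delta\|_F$.

The laws of $G$ and $\Theta^\star$ are invariant under left and right orthogonal transformations. We may therefore give them the same singular vectors and independent singular values. With Chebyshev's sum inequality, this gives
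$$F(\Theta^\star)\ge F_0\ge\frac1r\,\mathbb E\sum_{i\le r}s_i(G)\cdot\mathbb E\|W^\star\|_*.$$

A $k\times r$ standard Gaussian matrix has $\mathbb E\sum s_i^2=kr$ and $\mathbb E\sum s_i^4=kr(k+r+1)$. By Hölder's inequality, its mean nuclear norm is at least $kr/\sqrt{k+r+1}$. Apply this to $\sqrt r\,W^{\star\top}$ and to a $\max\{d,T\}\times r$ submatrix of $G$ or $G^\top$. We obtain $F_0\ge\frac13\sqrt{rT\max\{d,T\}}\ge T\sqrt{N_*}/6$.

For the asymptotic lower bound, pass to a subsequence on which $d/T$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, the same nuclear norm estimates suffice. Otherwise bound $s_r(G)$ by Proposition A.1(d). ∎

## B Guarantees for Steer

Put $N'=N-n_0$ and $J=N'T$. At each pull, let $X_a$ be the feature of arm $a$ minus the average of the $K$ offers. Then $X_a\sim\mathcal N(0,\kappa^2I)$ and $\sum_aX_a=0$. Let column $t$ of $S^{\rm play}$ be the sum of $X_a$ over the arms played by task $t$ after exploration.

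**Lemma B.1.** Algorithm 1 is uniform. Given the learner's past and the current offers, it plays each arm with probability in $[\frac1{2K},\frac3{2K}]$. Moreover,
$$\mathbb E\langle S^{\rm play},\Xi\rangle\ge\kappa\sqrt{N'}F(\Xi)-\frac{L\log|\mathcal X|}\delta-CLJ\delta^{3/2}.$$

*Proof.* The sample $\widetilde\Theta$ has the same joint law with the exploration data as $\Theta^\star$. Hence $\Xi$ is independent of the exploration offers and choices, and it suffices to study the last $J$ pulls.

Let $\mu$ be the law of $K$ fresh offers and an independent uniform index. For a sequence of $J$ offers and indices, let $S$ collect the corresponding vectors $X_a$ in the same way as $S^{\rm play}$. Under $\mu^J$, it has the law of $\kappa\sqrt{N'}G$.

*Step 1: potentials.* Let $p$ be the law of $\Xi$, restricted to its support, and set $\beta=\delta/L$. For a vector $g=(g_\xi)$, define
$$f(S)=\log\sum_\xi p_\xi e^{\beta\langle S,\xi\rangle-g_\xi},\qquad \Psi(g)=\mathbb E_{\mu^J}f(S)+\sum_\xi p_\xi g_\xi.$$
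The function $\Psi$ is smooth and unchanged by adding a constant to $g$. On the hyperplane $\sum p_\xi g_\xi=0$ it is coercive, because $\Psi(g)\ge\max_\xi(\log p_\xi-g_\xi)$ there. Fix a minimizer and put
$$\Lambda_\xi(S)=e^{\beta\langle S,\xi\rangle-g_\xi-f(S)}.$$
Stationarity and the definition of $f$ give
$$\mathbb E_{\mu^J}\Lambda_\xi=1,\qquad\sum_\xi p_\xi\Lambda_\xi=1.\tag{1}$$
Averaging $f(S)+g_\xi\ge\beta\langle S,\xi\rangle+\log p_\xi$ over couplings gives
$$\Psi(g)\ge\beta\kappa\sqrt{N'}F(\Xi)-\log|\mathcal X|.\tag{2}$$

*Step 2: proposals.* Let $S_j$ be the partial sum formed from the first $j$ proposals. Let $\Lambda_{\xi,j}(s)$ be the mean of $\Lambda_\xi(s+S-S_j)$ under $\mu^J$. If pull $j$ belongs to task $t$, put
$$h(x)=\frac{\Lambda_{\Xi,j}(S_{j-1}+xe_t^\top)}{\Lambda_{\Xi,j-1}(S_{j-1})}.$$
Let $z_a$ be $h(X_a)-1$ clipped to $[-0.1,0.1]$. The proposal weights are
$$\tilde h_a=1+z_a-\frac1K\sum_bz_b\in[0.8,1.2].\tag{3}$$

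Let $Q$ be the joint law of $\Xi$, the offers and the proposals. Its one-step densities relative to $\mu$ are $\tilde h_a$. Let $P$ have density $\Lambda_\xi(S)$ relative to $p\otimes\mu^J$. By (1), $P$ has marginals $p$ and $\mu^J$. Its one-step densities are $h(X_a)$.

*Step 3: $Q$ is close to $P$.* Differentiate in column $t$. The gradient of $\log\Lambda_\xi$ has norm at most $2\delta$. Its Hessian is $-\beta^2$ times the covariance of a vector of norm at most $L$, so it has Frobenius norm at most $\delta^2$. Thus $\|\nabla\Lambda_\xi\|\le2\delta\Lambda_\xi$ and $\|\nabla^2\Lambda_\xi\|_F\le5\delta^2\Lambda_\xi$. Averaging preserves these bounds, so
$$\|\nabla h\|\le2\delta h,\qquad\|\nabla^2h\|_F\le5\delta^2h.$$

Fix the past and take norms in $L^p(\mu)$. Since $\log h$ is $2\delta$-Lipschitz and $\mathbb E_\mu h=1$, Proposition A.1(a) gives
$$|\mathbb E_\mu\log h|\le2\delta^2,\qquad\|\log h\|_8\le C\delta,\qquad\|h\|_8\le C.$$
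From $|h-1|\le(1+h)|\log h|$ we get $\|h-1\|_4\le C\delta$. Two applications of the variance bound in Proposition A.1(a) give
$$\|h(X_a)-1-\langle\mathbb E_\mu\nabla h,X_a\rangle\|_2^2\le\mathbb E_\mu\|\nabla^2h\|_F^2\le C\delta^4.$$
The linear terms cancel when summed over $a$. Hence $\bar h=K^{-1}\sum_ah(X_a)$ satisfies $\|\bar h-1\|_2\le C\delta^2$.

Clipping changes $h-1$ by at most $10(h-1)^2$. Therefore
$$\|\tilde h-h\|_2\le20\|h-1\|_4^2+\|\bar h-1\|_2\le C\delta^2,$$
and also $\|\log\tilde h\|_2\le C\delta$. Adding the reverse relative entropy, which is nonnegative, gives
$$\mathbb E_\mu\,\tilde h\log(\tilde h/h)\le\mathbb E_\mu(\tilde h-h)\log(\tilde h/h)\le C\delta^3.$$
By the chain rule, $D:=\mathrm{KL}(Q\|P)\le CJ\delta^3$. By data processing, the law of the offers and proposals is within relative entropy $D$ of $\mu^J$.

*Step 4: value of the proposals.* We have
$$\mathbb E_Q\log\Lambda_\Xi(S)=\mathrm{KL}(Q\|p\otimes\mu^J)-D\ge-D.$$
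The function $f$ is $\delta\sqrt T$-Lipschitz, so Proposition A.1(a) gives $\mathbb E_Qf\ge\mathbb E_{\mu^J}f-\delta\sqrt{2JD}$. Consequently,
$$\beta\,\mathbb E_Q\langle S,\Xi\rangle\ge\Psi(g)-\delta\sqrt{2JD}-D.$$
With (2), this proves the claimed bound for the proposed arms.

*Step 5: exact correction.* Earlier played indices are generated from the offers and proposals using independent coins. They carry no further information about $\Xi$. Given all these variables and the current offers, arm $a$ is proposed with probability $q_a/K$. Since $\sum_a(q_a-1)_+=\sum_a(1-q_a)_+$, it is played with probability
$$\frac{\min\{q_a,1\}+(1-q_a)_+}K=\frac1K.$$
Offers are always fresh, so the offers and played indices have law $\mu^J$. The policy is uniform.

Given $\Xi$ as well, arm $a$ is played with probability $\hat h_a/K$, where
$$\hat h_a=\tilde h_a\min\{1,1/q_a\}+(1-q_a)_+\frac{\sum_b\tilde h_b(1-1/q_b)_+}{\sum_b(q_b-1)_+}.$$
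The last fraction lies in $[0,1.2]$, with $0/0$ read as zero. Since $q_a\in[0.8,1.2]$, we have $\hat h_a\in[2/3,1.44]$ and $|\hat h_a-\tilde h_a|\le1.2|q_a-1|$. By Cauchy–Schwarz, the correction changes the conditional mean of $\langle X_a,\Xi e_t\rangle$ by at most $1.2L\|q-1\|_2$.

On $[0.8,1.2]$ we have $(q-1)^2\le2.4(q\log q-q+1)$. The chain rule therefore bounds the sum of $\mathbb E\|q-1\|_2^2$ over all pulls by $2.4D$. The total loss is at most $CL\sqrt{JD}\le CLJ\delta^{3/2}$. ∎

**Lemma B.2.** Suppose a policy with $K_0$ arms always plays each arm with conditional probability in $[\frac1{2K_0},\frac3{2K_0}]$. Then a policy using two arms produces the same joint law of $\Theta^\star$, chosen features and rewards.

*Proof.* Given the learner's past, the chosen feature has a density $h\in[1/2,3/2]$ relative to $\mathcal N(0,I)$. Given two offers $\phi,\phi'$, choose $\phi$ with probability $(1+h(\phi)-h(\phi'))/2$. The result has density $1+h-\mathbb Eh=h$.

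Now sample the other variables of the $K_0$-arm step from their conditional law given this feature and the past, and continue. Before its reward is observed, the step is conditionally independent of $\Theta^\star$ given the past. The joint law is therefore preserved. ∎

### B.1 Proof of Theorem 5.1

For a Gaussian policy, the matrix with columns $\sum_n\phi_{n,t}$ has the law of $\sqrt N G$. The reward is its expected inner product with $\Theta^\star$, which gives the first upper bound.

For a uniform policy, subtract the average offer from each chosen feature. This leaves the reward unchanged, and the resulting matrix has the law of $\kappa\sqrt NG$. This gives the second upper bound.

For Algorithm 1, exploration earns zero and $S^{\rm play}$ has the law of $\kappa\sqrt{N'}G$. Also $F(\Xi)\ge F(\Theta^\star)-F(\widetilde\Theta-\Xi)$, because $\widetilde\Theta$ has the prior law. Lemma B.1 yields
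$$V_U\ge\kappa\sqrt{N'}\big[F(\Theta^\star)-F(\widetilde\Theta-\Xi)-F(\Theta^\star-\Xi)\big]-\frac{L\log|\mathcal X|}\delta-CLNT\delta^{3/2}.\tag{4}$$

Fix $\varepsilon>0$ and a finite quantizer with $\mathbb E\|\widetilde\Theta-\Xi\|_F^2\le\varepsilon^2$. Take $n_0=\lceil\sqrt N\rceil$ and $\delta=N^{-2/5}$. The last two terms of (4) are $O(N^{2/5})$.

The quantity $\mathbb E\|\widetilde\Theta-\Theta^\star\|_F^2$ is twice the Bayes squared error. It tends to zero by martingale convergence, because least squares recovers $\Theta^\star$ from an infinite exploration record. Apply Lemma A.2(a), let $N\to\infty$, and then let $\varepsilon\to0$. This proves the claim for $V_U$.

For $V_G$, run Algorithm 1 with $K_0$ simulated arms through Lemma B.2, and let $K_0\to\infty$. ∎

### B.2 Proof of Theorem 5.2

We may assume that $\varepsilon$ is small. Take $n_0=\lceil\varepsilon N\rceil$.

*Estimation.* We bound the Bayes error with a variant of the truncated spectral estimator of Lin et al. (2024). Let $y_t\in\mathbb R^{n_0}$ contain the exploration rewards of task $t$. Put $\gamma=\varepsilon^{-2}\sqrt{1+\sigma^2}$ and $I_t=\mathbf 1\{\|y_t\|\le\gamma\sqrt{n_0}\}$. Let $Y$ have columns $I_t\Phi_t^\top y_t/n_0$.

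Write $v_t=\theta_t^\star/\|\theta_t^\star\|$, $a_t=\langle\Phi_tv_t,y_t\rangle/n_0$ and $\tau_t=I_t\|y_t\|/n_0$. Given $\Theta^\star$, the part of $\Phi_t$ orthogonal to $v_t$ is independent of $(\Phi_tv_t,y_t)$. Thus we can write
$$Y=\Theta^\star+R+G\operatorname{diag}(\tau_t),\qquad Re_t=\big(I_ta_t-\|\theta_t^\star\|-\tau_t\langle v_t,Ge_t\rangle\big)v_t,$$
with $G$ independent of $\Theta^\star$ and of all $(a_t,y_t)$.

We have $\mathbb E(a_t-\|\theta_t^\star\|)^2=(2+\sigma^2)/n_0$ and $\mathbb E\tau_t^2\le(1+\sigma^2)/n_0$. Markov's inequality gives $\mathbb P(I_t=0)\le\varepsilon^4$. Together with $\mathbb E\|\theta_t^\star\|^4\le3$, these imply
$$\mathbb E\|R\|_F^2\le CT\big(\varepsilon^2+(1+\sigma^2)/n_0\big).$$

Let $Y_r$ be a best rank-$r$ approximation of $Y$. From $\|Y-Y_r\|_F\le\|Y-\Theta^\star\|_F$ we obtain $\|Y_r-\Theta^\star\|_F^2\le2\langle Y-\Theta^\star,Y_r-\Theta^\star\rangle$. Hence
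$$\|Y_r-\Theta^\star\|_F\le2\|R\|_F+2\sqrt{2r}\,\|G\|\gamma/\sqrt{n_0}.\tag{5}$$
For $C_\varepsilon$ large, the mean square of (5) is at most $C\varepsilon^2T$. The Bayes error is no larger, so $\mathbb E\|\widetilde\Theta-\Theta^\star\|_F^2\le C\varepsilon^2T$.

*Quantization.* Put $L=1/\varepsilon$. Replace each column of $\widetilde\Theta$ of norm above $L$ by zero. This costs at most $3\varepsilon^2T$ in mean square.

Every matrix of rank at most $r$ with column norms at most $L$ factors as $BW$, where $B\in\mathbb R^{d\times r}$, $\|B\|\le1$ and $\|W\|_F\le L\sqrt T$. Cover these two norm balls by the volume bound. It follows that this set of matrices contains an $\varepsilon\sqrt T$-net $\mathcal X$ with
$$\log|\mathcal X|\le Cr(d+T)\log(2/\varepsilon)\le CTN_*\log(2/\varepsilon).$$
Let $\Xi$ be a net point nearest to the truncated matrix. By Lemma A.2(a), both error terms inside the bracket in (4) are at most $C\varepsilon T\sqrt{N_*}$.

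*Choice of $\delta$.* Set $x=\sqrt{N_*/N}$ and $\delta=x^{4/5}$. The last two terms of (4) total at most
$$C\varepsilon^{-1}\log(2/\varepsilon)\,x^{1/5}\,T\sqrt{NN_*}.$$
This is below $\varepsilon T\sqrt{NN_*}$ when $C_\varepsilon$ is large. Since $\kappa\ge1/\sqrt2$, Lemma A.2(b) gives $V_U\ge(1-C\varepsilon)\kappa\sqrt NF(\Theta^\star)$.

No constant depends on $K$. Lemma B.2 with $K_0=\lceil1/\varepsilon\rceil$ therefore gives the bound for $V_G$. Rescale $\varepsilon$. The remaining claims follow from Theorem 5.1 and Lemma A.2(b). ∎

## C Reward Analysis of the Recoil Policies

**Lemma C.1.** Consider a recoil step with fresh Gaussian arms and coins. Let $Z'$ be the rotated vector, and let $D$ be the relative entropy of the law of $\alpha$ from the law with distribution function $H_k$.

(a) If $Z\sim\mathcal N(0,I_k)$, then $x$ and $Z'$ are independent standard Gaussian vectors.

(b) Conditionally on $Z$, the past and $\Theta^\star$,
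$$\mathbb Ex=c_k\,\mathbb E[\cos\alpha]\frac Z{\|Z\|},\qquad\mathbb EZ'=\lambda Z,$$
where $\lambda=\mathbb E\cos(\alpha'-\alpha)\ge1-D/(k-2)$.

*Proof.* Selection ignores lengths. Thus $\|x\|$ and $\|Z\|$ keep their laws and are independent of each other and of the directions.

The joint law of the directions is invariant under orthogonal maps. Hence $x/\|x\|$ is uniform. Given this direction,
$$Z/\|Z\|=\cos\alpha\;x/\|x\|+\sin\alpha\;v,$$
where $\alpha$ has distribution function $\widetilde H$ and $v$ is an independent uniform unit vector orthogonal to $x$. The step replaces $\alpha$ by $\alpha'$, whose distribution function is $H_k$. The new direction is therefore uniform given $x$. This proves (a).

Now condition on $Z$. We have $x/\|x\|=\cos\alpha\,Z/\|Z\|+\sin\alpha\,v'$, where $v'$ is uniform among unit vectors orthogonal to $Z$ and is independent of $\alpha$. Also
$$Z'=\cos(\alpha'-\alpha)Z-\sin(\alpha'-\alpha)\|Z\|v'.$$
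Averaging gives both identities in (b).

The density of $H_k$ is proportional to $\sin^{k-2}\alpha$ on $(0,\pi)$. Its negative logarithm has second derivative at least $k-2$. Proposition A.1(b) gives $1-\lambda\le\frac12\mathbb E(\alpha'-\alpha)^2\le D/(k-2)$. ∎

### C.1 Proof of Theorem 5.3

*The design.* Condition on the exploration features. If the test in step 1 fails, all later features are Gaussian and the reward is zero.

Otherwise $\widehat\Theta=\Theta^\star+\tau G'$, with $G'$ an independent Gaussian matrix. The law of $(\Theta^\star,G')$ does not depend on the exploration features. The law of $\widehat\Theta$, and hence that of $Z$, is invariant under left and right orthogonal transformations. Since $Z$ has the singular values of a Gaussian matrix, it is itself standard Gaussian. Lemma C.1(a) and induction show that the policy is Gaussian.

*The initial alignment.* In the stated regime, the test fails with probability at most $Te^{-n_0/32}=o(1)$, by Proposition A.1(c). We condition on success. Since $N_*\le4d$, we have $\tau\sqrt{N_*}\to0$.

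Let $\widehat\Theta_r$ be the best rank-$r$ approximation of $\widehat\Theta$. Weyl's inequality gives
$$\mathbb E\langle Z,\widehat\Theta_r\rangle=\sum_{i\le r}\mathbb Es_i(G)\,\mathbb Es_i(\widehat\Theta)\ge F_0-\tau TN_*.$$
As in (5), $\mathbb E\|\widehat\Theta_r-\Theta^\star\|_F^2\le16\tau^2TN_*=o(T)$. Lemma A.2 gives $\mathbb E\langle Z,\Theta^\star\rangle\ge(1-o(1))T\sqrt{N_*}$.

Let $Z_t$ be the initial column $t$ of $Z$. The matrix with columns $(\sqrt d/\|Z_t\|-1)\theta_t^\star$ has rank at most $r$. By Cauchy–Schwarz, its mean squared Frobenius norm is $o(T)$, since $d\to\infty$. Another use of Lemma A.2(a) yields
$$\sqrt d\sum_t\mathbb E\langle Z_t/\|Z_t\|,\theta_t^\star\rangle\ge(1-o(1))T\sqrt{N_*}.\tag{6}$$

*The remaining rounds.* We have $\max_i\delta_i^2\le d/(\varepsilon N')\to0$, so the cap $\varepsilon/2$ is eventually inactive. The selected angle has density $1+\delta_i\psi$ relative to $H_d$.

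Under $H_d$, the variable $\sqrt d\cos\alpha$ is symmetric, with second moment one and fourth moment at most three. The coefficient in the formula for $\mathbb Ex$ in Lemma C.1(b) is therefore
$$b_i\ge\delta_i(c_d/\sqrt d)(1-3\varepsilon^2).$$
For $|y|\le1/2$ we have $(1+y)\log(1+y)-y\le y^2/2+|y|^3$. The relative entropy of the selected angle is thus eventually at most $(1+\varepsilon)\delta_i^2/2$. Lemma C.1(b) and Bernoulli's inequality give
$$\lambda_i\ge\Big(1-\frac1{M-i+1}\Big)^{(1+\varepsilon)/2}.$$
The product telescopes, and $(M-i+1)/M\ge\varepsilon/(1+\varepsilon)$. Hence
$$\prod_{l<i}\lambda_l\ge\Big(\frac\varepsilon{1+\varepsilon}\Big)^{\varepsilon/2}\sqrt{\frac{M-i+1}M}.$$

Summing over $i\le N'$ gives $\sum_ib_i\prod_{l<i}\lambda_l\ge(1-\eta(\varepsilon)-o(1))\sqrt{dN}$, with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Recoil preserves lengths. By Lemma C.1(b), the reward is this sum times $\sum_t\mathbb E\langle Z_t/\|Z_t\|,\theta_t^\star\rangle$. Now apply (6). ∎

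### C.2 Proof of Theorem 5.4

Fix a task and multiply its rewards by $\sqrt r$. Let $a_n=B^{\star\top}\phi_{n,t}$, and define $u_j$ and $\xi_j$ as in Algorithm 3. These are well defined almost surely under any policy. The policies we construct ignore the feature components orthogonal to $B^\star$, which therefore remain independent Gaussians.

Before reward $j$ is observed, the posterior of $\sqrt r\,w_t^\star$ is standard Gaussian on the orthogonal complement of $u_1,\dots,u_{j-1}$. This follows by induction from Gaussian conditioning. Thus $\xi_j$ is standard Gaussian and independent of the history up to and including choice $j$.

**Part (a).** The reward equals
$$\sum_{j\le\min\{r,N\}}\mathbb E\Big[\xi_j\sum_{n>j}\langle u_j,a_n\rangle\Big].$$
The vector $u_j$ depends only on $a_1,\dots,a_j$. For a Gaussian policy, the inner sum is therefore $\mathcal N(0,N-j)$. Cauchy–Schwarz gives the upper bound.

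For the lower bound, split $\mathbb R$ into $M$ intervals of equal Gaussian probability and fix $\varepsilon\in(0,1)$. For $j\le\min\{r,N-1\}$, let $\ell_j=(\langle u_j,a_n\rangle)_{n>j}$. Given $\xi_j$, prescribe for $\ell_j$ the following density relative to the standard Gaussian law:
$$\varepsilon+(1-\varepsilon)M\,\mathbf 1\Big\{\xi_j\text{ and }\frac{\langle\mathbf 1,\ell_j\rangle}{\sqrt{N-j}}\text{ lie in the same interval}\Big\}.$$
Do this independently for each $j$. Make the component of $a_n$ orthogonal to the earlier features a fresh Gaussian.

This prescription is causal, since $\xi_j$ is known after round $j$. Each density averages to one over $\xi_j$, so the chosen features are i.i.d. Gaussian. The reward approaches the upper bound as $\varepsilon\to0$ and $M\to\infty$.

It remains to implement the prescription with finitely many arms. Given the learner's past, the density $h$ of $a_n$ relative to the Gaussian law lies in $[1/A,A]$, where $A=(M/\varepsilon)^r$. Choose $K$ so that $p=(1-\frac1{2A})^{K-1}\le\frac1{2A}$. Inspect the first $K-1$ arms in order, accepting each with probability $(h-p)/(2A(1-p))$. If all are rejected, take the last arm. The chosen feature has density $(h-p)+p=h$.

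**Part (b), unconstrained value.** In round $k+1$, let $x\in\mathbb R^k$ contain the coordinates of the chosen arm along $u_1,\dots,u_k$. Write $\xi^k=(\xi_1,\dots,\xi_k)$. The expected reward of this round is $R_k=\mathbb E\langle x,\xi^k\rangle$.

Every policy has $R_k\le m_Kc_k$, with equality for greedy selection. Summing gives the formula for $V_{\rm all}$.

**Part (b), lower bound.** In Algorithm 3, after round $k$ the vector $Z$ is $\mathcal N(0,I_k)$ and independent of the chosen features. This follows by induction from Lemma C.1(a) and the independence of each appended coordinate. Selection ignores the components orthogonal to $u_1,\dots,u_k$, so the same induction shows that the policy is Gaussian.

For the smallest of $K$ angles, the relative entropy in Lemma C.1 is
$$D=\int_0^1Kv^{K-1}\log(Kv^{K-1})\,dv=\log K-1+1/K.$$
Let $\rho_k=\mathbb E\langle Z,\xi^k\rangle$ after round $k$. Then $\rho_{k+1}=\lambda_k\rho_k+1$, where $\lambda_k=1$ for $k<3$. Hence
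$$\rho_k=\sum_{j\le k}\prod_{i=j}^{k-1}\lambda_i.$$
Every product has absolute value at most one. For $j\ge\sqrt k$, the bound $\lambda_i\ge1-D/(i-2)$ shows that the product is at least $(1-o(1))(j/k)^D$, uniformly in $j$. Thus $\rho_k\ge(1-o(1))k/(1+D)$.

Since $\|Z\|=\|\xi^k\|$, Cauchy–Schwarz gives
$$\Big|\mathbb E\frac{\langle Z,\xi^k\rangle}{\|Z\|}-\frac{\rho_k}{\sqrt k}\Big|\le\mathbb E\frac{\|\xi^k\|\,\big|\sqrt k-\|\xi^k\|\big|}{\sqrt k}\le C.$$
Let $x_a$ be the coordinate vectors of the offers and $\alpha_a$ their angles with $Z$. The variables $\|x_a\|\cos\alpha_a$ are independent standard Gaussians, so
$$|c_k\mathbb E\cos\alpha-m_K|\le\sum_a\mathbb E\big|(\|x_a\|-c_k)\cos\alpha_a\big|\le K/\sqrt k.$$
Lemma C.1(b) now gives $R_k\ge(1-o(1))m_K\sqrt k/(1+D)$. Summing proves the lower bound.

**Part (b), upper bound.** Consider any Gaussian policy. Put
$$\zeta_k=\xi^k-\mathbb E[\xi^k\mid a_1,\dots,a_k],\qquad v_k=\mathbb E\|\zeta_k\|^2.$$
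The vector $x$ is standard Gaussian and independent of $a_1,\dots,a_k$, so $R_k=\mathbb E\langle x,\zeta_k\rangle$. The offers are independent of the past, so $|R_k|\le m_K\sqrt{v_k}$.

After round $k+1$, estimate $\zeta_k$ by $(R_k/k)x$ and $\xi_{k+1}$ by zero. This gives $v_{k+1}\le v_k-R_k^2/k+1$. Since $v_1\le1$,
$$\frac{R_k^2}{m_K^2}+\sum_{1\le j<k}\frac{R_j^2}j\le k.$$
Summing over $1\le k<N$ yields
$$\sum_kR_k^2\Big(\frac1{m_K^2}+\frac{N-1-k}k\Big)\le\frac{N^2}2.$$
By Cauchy–Schwarz and convergence of the Riemann sum,
$$\sum_kR_k\le(1+o(1))\,m_KN^{3/2}\Big(\frac12\int_0^1\frac{x\,dx}{x+m_K^2(1-x)}\Big)^{1/2}.$$
Dividing by $\frac23m_KN^{3/2}$ proves the upper bound. For $K=2$ we have $m_2^2=1/\pi$, and the integral equals $\frac\pi{\pi-1}-\frac{\pi\log\pi}{(\pi-1)^2}=0.6828\ldots$ ∎
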